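\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsthm,braket}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Reconstructing Wigner functions from one fixed sequence of\\ logarithmically many parity measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wigner tomography measures one displaced parity on each copy of a bosonic state. With photon cutoff $d$, it needs $d^2-1$ phase-space points to determine a general state. Parity can, however, be measured without destroying the oscillator's state. We prove that if ideal parity measurements are applied consecutively to the same copy, then one fixed list of $O(\log d)$ points suffices for all states below the cutoff. The $\ell_1$ distance between the outcome distributions of any two such states is at least a quarter of their Hilbert--Schmidt distance. Hence $M$ fidelities with pure targets can be estimated from $O(\epsilon^{-2}\log 2M)$ copies, and superpositions of $s$ Fock states can be learned in trace distance from $O(\epsilon^{-2}s\log d)$ copies. States of rank $r$ take $O(r^2d/\epsilon^2)$ copies, which is optimal among nonadaptive single-copy measurements. The fixed list uses displacements polynomial in $d$. If the list is redrawn for every copy, displacements of size $O(\sqrt d\log^4d)$ suffice. Conversely, a copy count polylogarithmic in $d$ for these superpositions requires $\Omega(\log d)$ parity measurements per copy, even with feedback. The construction extends to many modes through joint parity, and it gives approximate design measurements of every order on the truncated space.
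\end{abstract}

\maketitle

\section{Introduction}

The standard way to characterize an oscillator coupled to a qubit is to displace it and measure its photon-number parity~\cite{LD,Sivak}. The mean outcome is proportional to one value of the Wigner function. For states supported on the first $d$ Fock levels, a scan that determines every state has at least $d^2-1$ points. Each shot returns a single bit, so a nonadaptive scan also needs $\Omega(r^2d^2/\epsilon^2)$ copies to learn a state of rank $r$ to small trace distance $\epsilon$~\cite{LN}.

Tang \emph{et al.}~\cite{Tang} asked whether dense scans can be avoided. They proved that $O(\log d)$ random points give a small mean-squared prediction error when the state has constantly many Fock components or well-separated coherent components. For other states, including Gottesman--Kitaev--Preskill (GKP) states, they gave numerical evidence of savings. A fixed prediction error, however, does not identify the state. Every Wigner function satisfies $\int W^2\le1/\pi$, so on a uniformly sampled window of area $d$ the zero function already has error at most $1/(\pi d)$. Once fidelity is demanded, even two Fock components are costly: estimating the coherence between $\ket0$ and $\ket{d-1}$ takes $\Theta(\sqrt d)$ displaced parity shots~\cite{Xu}. This leaves a basic question: \textit{Can displacements and parity measurements determine a state efficiently, in trace distance, from only logarithmically many phase-space points?}

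Here we show that they can, with no structural assumption beyond the cutoff. Parity measurement is nondemolition and can be repeated on one copy~\cite{Sun}. We construct a fixed list of $O(\log d)$ points, measure the parity about each of them in order, and keep the whole bit string. This one measurement distinguishes states as well as the uniform (Haar-random) measurement does, up to an absolute constant. It requires no feedback, no change of setting between copies, and no control operation other than displacement. It gives classical shadows with bounded, exactly unbiased estimators, the optimal nonadaptive single-copy tomography rate at every rank, and logarithmic copy complexity for sparse states.

We also show how to keep the points within a polylogarithmic factor of the usual scanning window, at the price of redrawing them for each copy, and we prove that logarithmic length is necessary. All statements cover several modes, a case left open in Ref.~\cite{Tang}. They assume ideal projections and no photon loss during a sequence. The constants are large and have not been optimized.

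Section~\ref{sec:model} defines the measurement, and Sec.~\ref{sec:overview} describes the construction. Section~\ref{sec:results} states the results. Sections~\ref{sec:disc} and~\ref{sec:concl} treat examples and limitations. Related work and all proofs are in the Appendix.

\section{Wigner functions and consecutive parity measurements}
\label{sec:model}

Consider $n\ge1$ modes and a cutoff $d\ge2$. Let $\K$ be the span of the Fock states with fewer than $d$ photons in each mode, and let $\Pi$ be its projector. Thus $\dim\K=d^n$. Let $D(\alpha)$, $\alpha\in\mathbb C^n$, be the displacement operator, and let $P=(-1)^{\hat n_1+\dots+\hat n_n}$ be the joint parity~\cite{Wang}. With $P(\alpha)=D(\alpha)PD(-\alpha)$, the Wigner function satisfies
\begin{equation}
W_\rho(\alpha)=(2/\pi)^n\tr[\rho P(\alpha)],\qquad
\int|W_\rho-W_\sigma|^2\,\mathrm d^{2n}\alpha=\pi^{-n}\|\rho-\sigma\|_2^2 .
\end{equation}
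Here $\|\cdot\|_p$ is the Schatten norm. Hilbert--Schmidt error therefore measures the error of the Wigner function on all of phase space. For two states of rank at most $r$, it also controls the trace norm: $\|\rho-\sigma\|_1\le\sqrt{2r}\,\|\rho-\sigma\|_2$.

A \emph{parity sequence} of length $m$ is a list $\alpha_0,\dots,\alpha_{m-1}$. Measuring $P(\alpha_0),\dots,P(\alpha_{m-1})$ projectively on one copy produces a \emph{record} $b\in\{\pm1\}^m$. Its probability is $\tr(\rho E_b)$, where
\begin{equation}
E_b=A_b^\dagger A_b,\qquad
A_b=\frac{1+b_{m-1}P(\alpha_{m-1})}2\cdots\frac{1+b_0P(\alpha_0)}2 .
\end{equation}
These operators act on the full Hilbert space. Only the input state is restricted to $\K$. Ordinary Wigner tomography uses sequences of length one. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\section{An overview of the protocol}
\label{sec:overview}

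The sequence has three stages. The first is a single measurement about a point outside the region occupied by the state. It reveals almost nothing and leaves a superposition of the state and its mirror image. This encodes $\K$ almost isometrically in an eigenspace of parity.

In the second stage, the measurement point takes $k$ steps, which we call scrambling steps. Each step splits every component of the state in two. The $2^k$ resulting components have relative phases given by the areas that their paths enclose.

In the third stage, the point takes $\ell$ readout steps on a square lattice with Planck-scale spacing. Products of successive outcomes then perform phase estimation of the position and momentum modulo a lattice. The amplitude of each result is a sum over all $2^k$ paths. We prove that, for most choices of scrambling steps, these amplitudes have nearly Gaussian moments. The randomness of the outcome is enough for this, so the steps can be chosen once and kept.

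\section{Guarantees for parity sequences}
\label{sec:results}

\subsection{One fixed sequence for all states}

The following is our main result. It is proved in Sec.~\ref{app:fixed}.

\begin{theorem}\label{thm:main}
For all $n\ge1$ and $d\ge2$, there is a parity sequence with $m\le Cn\log(nd)$ and $|\alpha_j|\le(nd)^C$ such that every Hermitian operator $X$ supported on $\K$ satisfies
\begin{equation}\label{eq:main}
\sum_b|\tr(XE_b)|\ge\tfrac14\|X\|_2 .
\end{equation}
\end{theorem}

The proof gives an explicit distribution from which a single draw is such a sequence with probability at least $0.9$.

Longer sequences reproduce higher moments of the uniform measurement. That measurement has effects $\ket g\!\bra g$, weighted by the law of a standard complex Gaussian vector $g\in\K$.

\begin{theorem}\label{thm:design}
Let $t\ge1$ be an integer, $0<\eta<1$, and $\Lambda=t^2+tn\log d+\log(1/\eta)$. There are a parity sequence with $m\le Cn\Lambda$ and $|\alpha_j|\le e^{C\Lambda}$, and a probability distribution $p_*$ on its possible records, such that for all $t'\le t$,
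\begin{equation}
\Big\|\sum_bp_*(b)\Big(\frac{\Pi E_b\Pi}{p_*(b)}\Big)^{\otimes t'}-\E\,(\ket g\!\bra g)^{\otimes t'}\Big\|_\infty\le\eta .
\end{equation}
\end{theorem}

\subsection{Sequences with small displacements}

A single-mode state in $\K$ occupies a disc of radius $O(\sqrt d)$. The points in Theorem~\ref{thm:main} lie much farther out. The next theorem, proved in Sec.~\ref{app:window}, shows that large energy is not the source of the saving in copies.

\begin{theorem}\label{thm:window}
For all $n\ge1$ and $d\ge2$, there is a finitely supported distribution over parity sequences with $m\le Cn\log(nd)$ and $|\alpha_j|\le Cn^6\sqrt d\log^4(nd)$ such that every Hermitian $X$ supported on $\K$ satisfies
\begin{equation}
\E\sum_b|\tr(XE_b)|\ge c\|X\|_2 .
\end{equation}
\end{theorem}

\subsection{Learning from the records}

We state two consequences for the sequence of Theorem~\ref{thm:main}. With other constants, they also hold when each copy is measured with a fresh sequence from Theorem~\ref{thm:window}. The proofs are in Sec.~\ref{app:learn}. Let $0<\epsilon,\delta<1/2$.

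\begin{corollary}\label{cor:shadow}
For each Hermitian $O$ on $\K$, there is a function $g_O$ of the record such that $|g_O|\le4\|O\|_2$ and the mean of $g_O$ is $\tr(O\rho)$ for every state $\rho$ on $\K$. Hence $\lceil32\epsilon^{-2}\log(2M/\delta)\rceil$ copies estimate any $M$ such observables with $\|O\|_2\le1$ to error $\epsilon$, with probability at least $1-\delta$.
\end{corollary}

\begin{corollary}\label{cor:learn}
Let $\rho$ belong to a known family $\mathcal F$ of states on $\K$. From $N=O\big((\mathsf h+\log(1/\delta))/\epsilon^2\big)$ copies, one obtains $\hat\rho\in\mathcal F$ with $\|\hat\rho-\rho\|_2\le\epsilon$, with probability at least $1-\delta$. One may take
\begin{enumerate}
\item[(a)] $\mathsf h$ equal to the logarithm of the size of an $\epsilon/8$-net of $\mathcal F$ in $\|\cdot\|_2$, for any family;
\item[(b)] $\mathsf h=rd^n$ for states of rank at most $r$;
\item[(c)] $\mathsf h=sn\log d$ for superpositions of at most $s$ unknown Fock states, and $\mathsf h=s^2n\log d$ for density matrices with at most $s^2$ nonzero Fock entries;
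\item[(d)] $\mathsf h=\mathcal W^2\epsilon^{-2}\log^2(d\mathcal W/\epsilon)$ for single-mode pure states with $\int|W_\rho|\le\mathcal W$.
\end{enumerate}
The conclusion also holds if the measured state, which may lie outside $\K$, is only within trace norm $c\epsilon$ of $\rho$.
\end{corollary}

In trace distance, (b) gives $N=O(r^2d^n/\epsilon^2)$. For small $\epsilon$, this matches the lower bound for all nonadaptive single-copy measurements~\cite{LN}. At full rank it matches the lower bound $\Omega(d^{3n}/\epsilon^2)$ for adaptive single-copy measurements as well~\cite{Chen}. For one mode, the saving over any nonadaptive Wigner scan is a factor of order $d$ in copies, and of order $d/\log d$ in the total number of parity measurements.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
(i) A fixed parity sequence that determines every state on $\K$ has $m\ge2n\log_2d$.

(ii) Suppose a protocol makes at most $m$ displaced parity measurements on each of $N$ copies, at adaptively chosen points. If it distinguishes the two states $(\ket0^{\otimes n}\pm\ket{d-1}^{\otimes n})/\sqrt2$ with probability at least $2/3$, then $N2^m\ge d^{n/4}/3$.
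\end{theorem}

The length in Theorems~\ref{thm:main} and~\ref{thm:window} is therefore optimal up to a constant factor whenever $n\le d$. The proof is in Sec.~\ref{app:lower}.

\section{Discussions}
\label{sec:disc}

We return to the single-mode families studied in Ref.~\cite{Tang}. The same measurement serves all of them. Prior knowledge enters only in the classical processing.

\textit{Fock-sparse states.} Superpositions of $s$ Fock states, such as binomial code states, are learned in trace distance from $O(\epsilon^{-2}s\log d)$ copies. A density matrix with $s^2$ nonzero entries has rank at most $s^2$, so $O(\epsilon^{-2}s^4\log d)$ copies suffice for it. Ref.~\cite{Tang} obtained this last expression for the number of training points at fixed prediction error. Here it counts copies at fixed trace distance.

\textit{Cat and GKP states.} If a family is the image of $[0,1]^p$ under a $K$-Lipschitz map, then Corollary~\ref{cor:learn}(a) applies with $\mathsf h=O(p\log(2+pK/\epsilon))$. No sparse basis is needed, so parametrized GKP families are covered. Superpositions of $s$ coherent states, with $|\alpha_j|^2\le d/2$ and Gram matrix bounded below by a constant, have $p=4s$ and $K=\mathrm{poly}(s,d)$. Their tails beyond the cutoff, once smaller than $c\epsilon$, are covered by the last sentence of the corollary.

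\textit{Wigner negativity.} The simulations of Ref.~\cite{Tang} suggest that states with small negativity are easier to learn. Corollary~\ref{cor:learn}(d) proves a statement of this kind for parity sequences. Bounded negativity alone makes a pure state learnable to constant accuracy from $O(\log^2d)$ copies.

\textit{Readout errors.} Suppose that the projections are ideal but each reported bit is flipped independently with a known probability below $1/3$. Repeating each measurement $O(\log m)$ times and taking a majority reduces that probability to some $p\le1/(4m)$. The inverse of the remaining classical noise has $\ell_1$ operator norm $(1-2p)^{-m}\le2$. Thus Eq.~\eqref{eq:main} survives with constant $1/8$ and the same phase-space points.

\section{Conclusions}
\label{sec:concl}

The polynomial overhead of Wigner tomography comes from discarding each copy after one parity measurement. With logarithmically many measurements per copy, the same operations match the uniform measurement up to a constant, and one fixed list of points is enough.

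Several questions remain. We have not obtained a fixed sequence inside the small window of Theorem~\ref{thm:window}. We have not analyzed photon loss between measurements, and we claim no advantage at present experimental cutoffs. Finally, $g_O$ is found by a linear program with $2^m$ variables, which is polynomial in $d$ for fixed $n$, but the search over $\mathcal F$ in Corollary~\ref{cor:learn} need not be efficient.

\section{Appendix}

Section~\ref{app:related} reviews earlier work. Section~\ref{app:zak} reduces parity records to the Zak transform. The remaining sections prove the results of Sec.~\ref{sec:results} in order.

\subsection{Related works}
\label{app:related}

With one parity measurement per copy, compressed sensing reduces the number of points for low-rank states~\cite{Ohliger}, and subspace sampling helps when a small support is known~\cite{He}. The cost of fidelity estimation in that model is studied in Ref.~\cite{Fawzi}. Theorem~\ref{thm:lower}(ii) uses the pair of states and the overlap bound that Xu~\cite{Xu} used for $m=n=1$, where his result is sharper. Parity measurements interleaved with displacements have been proposed for state preparation~\cite{Lin}.

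Designs for oscillators were formulated in Ref.~\cite{Iosue}. The closest work to ours is that of Conrad \emph{et al.}~\cite{Conrad}, who show that modular measurements on random lattices form a rigged 2-design. Their shadow bound involves the $L^1$ norm of the observable's characteristic function, and they leave open whether their ensemble is a 3-design. Corollary~\ref{cor:shadow} removes that term for a different, finite measurement below a cutoff, reaching the scaling of global Clifford shadows~\cite{HKP}. Other routes use random non-Gaussian gates~\cite{Anand} or transfer the state to a register of qubits~\cite{Hastrup}.

Several ingredients are borrowed. The readout stage is phase estimation with random multiples~\cite{Svore}, applied to lattice displacements as in Ref.~\cite{TW}. Random quadratic phases generate low-order designs in Ref.~\cite{Nakata}, and isotropic subspaces organize Clifford moments in Ref.~\cite{GNW}. That measurement outcomes can supply the randomness of a design is known for qubits~\cite{TM,HC}. The step from fourth moments to distinguishability is due to Ambainis and Emerson~\cite{AE}. What we add is a construction of such a measurement from displaced parities alone, with a fixed sequence of logarithmic length.

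\subsection{Parity records and the Zak transform}
\label{app:zak}

\subsubsection{Conventions}

Write $e(x)=e^{2\pi ix}$. Identify $w=(w_1,w_2)\in\mathbb R^n\times\mathbb R^n$ with the point $\alpha=\sqrt\pi(w_1+iw_2)$, and put $T(w)=D(\alpha)$. With $[w,w']=w_2\cdot w_1'-w_1\cdot w_2'$,
\begin{equation}\label{eq:weyl}
T(w)T(w')=e([w,w']/2)\,T(w+w'),\qquad PT(w)=T(-w)P .
\end{equation}
In rescaled position coordinates, $T(w)\psi(y)=e(w_2\cdot(y-w_1/2))\psi(y-w_1)$. All wavefunctions below are Schwartz functions.

The Zak transform~\cite{Groch} is $Z\psi(\kappa)=\sum_{j\in\mathbb Z^n}(T(-\kappa)\psi)(j)$. For $\lambda\in\mathbb Z^{2n}$, put $\chi(\lambda)=(-1)^{\lambda_1\cdot\lambda_2}$. Equation~\eqref{eq:weyl} gives
\begin{equation}\label{eq:zak}
ZT(\lambda)\psi(\kappa)=\chi(\lambda)e([\lambda,\kappa])Z\psi(\kappa),\quad
ZT(w)\psi(\kappa)=e([w,\kappa]/2)Z\psi(\kappa-w),\quad
ZP\psi(\kappa)=Z\psi(-\kappa).
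\end{equation}
In particular, an integer shift of $\kappa$ multiplies $Z\psi$ by a phase independent of $\psi$. So $Z\psi\,\overline{Z\psi'}$ is a function on the torus $\mathbb T=\mathbb R^{2n}/\mathbb Z^{2n}$. Its integral is $\braket{\psi'|\psi}$ by Parseval's identity, and its Fourier series is therefore
\begin{equation}\label{eq:fourier}
Z\psi(\kappa)\overline{Z\psi'(\kappa)}=\sum_{\lambda\in\mathbb Z^{2n}}\chi(\lambda)\bra{\psi'}T(\lambda)\ket\psi\,e(-[\lambda,\kappa]).
\end{equation}

For one mode, the overlap of two thermal states gives $\tr[3^{-\hat n}D(\alpha)3^{-\hat n}D(\alpha)^\dagger]=\frac98e^{-|\alpha|^2/2}$. Using $\Pi\le3^{d-1}3^{-\hat n}$ in each mode, we obtain
\begin{equation}\label{eq:tail}
\|\Pi T(w)\Pi\|_\infty\le3^{nd}e^{-\pi|w|^2/4}.
\end{equation}
Applying Eqs.~\eqref{eq:fourier} and~\eqref{eq:tail} mode by mode, every Fock basis vector $\psi\in\K$ obeys
\begin{equation}\label{eq:sup}
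\sup|Z\psi|^2\le\Big(\sum_{\lambda\in\mathbb Z^2}\min\{1,3^de^{-\pi|\lambda|^2/4}\}\Big)^n\le(Cd)^n .
\end{equation}

\subsubsection{The law of a record}

Our sequences consist of points $z_0,\dots,z_{k+\ell}\in\mathbb R^{2n}$, with steps $u_j=z_{j-1}-z_j$. The scrambling steps are $u_1,\dots,u_k$. The readout steps are $u_{k+j}=\mu_j/2$ with $\mu_j\in\mathbb Z^{2n}$. Put $x_j=b_jb_{j-1}$ and
\begin{equation}
V=\frac{1+b_0P}{\sqrt2}\,T(-z_0),\qquad G_j=\frac{T(u_j)+x_jT(-u_j)}{\sqrt2},\qquad G=G_k\cdots G_1 .
\end{equation}
Since $V^\dagger V=1+b_0T(2z_0)P$, Eq.~\eqref{eq:tail} shows that for $0<\theta<1$,
\begin{equation}\label{eq:mirror}
\|\Pi V^\dagger V\Pi-\Pi\|_\infty\le\theta\qquad\text{if }|z_0|^2=nd+\log(1/\theta).
\end{equation}

We introduce a reference probability space. Let $b_0$ and $x=(x_1,\dots,x_k)$ be uniform signs and let $\kappa\in\mathbb T$ be uniform, all independent. Given these, let $y_1,\dots,y_\ell$ be independent signs with means $\cos2\pi[\mu_j,\kappa]$. For an operator $X$ on $\K$, define the random variable $f_X$ by linear extension of
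\begin{equation}
f_{\ket\psi\bra{\psi'}}=ZGV\psi(\kappa)\,\overline{ZGV\psi'(\kappa)} .
\end{equation}
Let $\tilde f_X=\E[f_X\mid b_0,x,y]$.

\begin{lemma}\label{lem:record}
The function $f_X$ is even in $\kappa$. There is a bijection $b\leftrightarrow(b_0,x,y)$ under which $\tr(XE_b)=p_*(b)\tilde f_X(b)$, where $p_*$ is the reference law of $(b_0,x,y)$. In particular, $\sum_b|\tr(XE_b)|=\E|\tilde f_X|$.
\end{lemma}

\begin{proof}
For signs $\beta,\beta'$, let $P_\beta=(1+\beta P)/2$. By Eq.~\eqref{eq:weyl},
\[
P_{\beta'}T(u)P_\beta=\tfrac12\big(T(u)+\beta\beta'T(-u)\big)P_\beta .
\]
Hence $GV\psi$ has parity $b_k$, and $f_X$ is even by Eq.~\eqref{eq:zak}. The projector at $z_j$ is $T(z_j)P_{b_j}T(-z_j)$. So, up to a unitary on the left,
\[
A_b=2^{-(k+1)/2}K_\ell\cdots K_1GV,\qquad K_j=T(-\mu_j/2)\,\tfrac12\big(T(\mu_j)+x_{k+j}\big).
\]
Move all factors $T(-\mu_j/2)$ to the left. Each $T(\mu_j)$ acquires a sign that depends only on the readout steps. By Eq.~\eqref{eq:zak}, the $j$th remaining factor multiplies the Zak transform by $\frac12(\pm e([\mu_j,\kappa])+x_{k+j})$. Its squared modulus is $\frac12(1+y_j\cos2\pi[\mu_j,\kappa])$, with $y_j=\pm x_{k+j}$. Integrating over $\kappa$ proves the formula.
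\end{proof}

\subsubsection{The readout stage}

\begin{lemma}\label{lem:read}
Let $R\ge1$ be an integer and $0<\gamma<1$. There are $\ell=O(n\log(2nR/\gamma))$ integer vectors $\mu_j$, with entries $O(nR/\gamma)$, such that
\[
\E\big|F(\kappa)-\E[F(\kappa)\mid y]\big|\le\gamma\,\E|F(\kappa)|
\]
for every even trigonometric polynomial $F$ on $\mathbb T$ of degree at most $R$ in each variable.
\end{lemma}

\begin{proof}
Let $H=\lceil CnR/\gamma\rceil$. Draw every entry of every $\mu_j$ independently, as the difference of two independent uniform elements of $\{0,\dots,H-1\}$. Write $\|\kappa\|$ for the sup-norm distance from $\kappa$ to $\mathbb Z^{2n}$. The function $\varphi(\kappa)=\E\cos2\pi[\mu,\kappa]$ is a product of normalized Fej\'er kernels, so $0\le\varphi(\kappa)\le(2H\|\kappa\|)^{-2}$.

Call $\kappa,\kappa'$ \emph{far} if $\|\kappa+\kappa'\|$ and $\|\kappa-\kappa'\|$ are both at least $1/H$. For a far pair,
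\[
\E\big(\cos2\pi[\mu,\kappa]-\cos2\pi[\mu,\kappa']\big)^2=1+\tfrac12\varphi(2\kappa)+\tfrac12\varphi(2\kappa')-\varphi(\kappa+\kappa')-\varphi(\kappa-\kappa')\ge\tfrac12 .
\]
Let $\mathcal G\subset\mathbb T$ be the grid of spacing $1/(52nH)$, and let $\mathsf c(\kappa)=(\cos2\pi[\mu_j,\kappa])_{j\le\ell}$. By Hoeffding's inequality, except with probability $|\mathcal G|^2e^{-\ell/128}\le0.01$, all far pairs in $\mathcal G$ satisfy $|\mathsf c(\kappa)-\mathsf c(\kappa')|\ge\sqrt\ell/2$. Fix such vectors $\mu_j$.

Let $\tilde\kappa(y)$ minimize $|y-\mathsf c(\cdot)|$ over $\mathcal G$. Condition on $\kappa$, and let $\kappa_0$ be a nearest grid point, so that $|\mathsf c(\kappa)-\mathsf c(\kappa_0)|\le\sqrt\ell/8$. Suppose $\kappa'\in\mathcal G$ is far from $\kappa_0$ and fits $y$ at least as well. Then the component of $y-\mathsf c(\kappa)$ along $\mathsf c(\kappa')-\mathsf c(\kappa_0)$ is at least $\sqrt\ell/4-\sqrt\ell/8$. This has probability at most $e^{-\ell/128}$. Thus $\tilde\kappa$ is within $2/H$ of $\kappa$ or $-\kappa$, except with probability $|\mathcal G|e^{-\ell/128}$.

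Bernstein's inequality~\cite{Zygmund} states that $\|\partial_iF\|_{L^1}\le2\pi R\|F\|_{L^1}$. Applied to each term of the Taylor series, it gives
\[
\E\sup_{|\xi|_\infty\le2/H}|F(\kappa+\xi)-F(\kappa)|\le(e^{8\pi nR/H}-1)\,\E|F| .
\]
Also $\sup|F|\le(2R+1)^{2n}\E|F|$. Since $F$ is even,
\[
\E|F(\tilde\kappa)-F(\kappa)|\le\big(e^{8\pi nR/H}-1+2|\mathcal G|(2R+1)^{2n}e^{-\ell/128}\big)\E|F|\le\tfrac\gamma2\,\E|F|
\]
for suitable constants in $H$ and $\ell$. Finally, $F(\tilde\kappa)$ is a function of $y$, so replacing it by $\E[F\mid y]$ at most doubles the error.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose $|z_0|+\sum_{j\le k}|u_j|\le R_0$. Use the readout of Lemma~\ref{lem:read} with $R=\lceil C(R_0+\sqrt{nd+k+\log(1/\gamma)})\rceil$. Then every operator $X$ on $\K$ satisfies
\[
\E|f_X-\tilde f_X|\le\gamma\big(\E|f_X|+\|X\|_2\big).
\]
All points of the sequence have norm $O(\ell n^{3/2}R/\gamma)$.
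\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:fourier}, the Fourier coefficients of $f_X$ are $\pm\tr(XV^\dagger G^\dagger T(\lambda)GV)$. The operator multiplying $X$ is $2^{k+1}$ times an average of terms $T(w)$ or $T(w)P$, with phases, where $|w|\ge|\lambda|-2R_0$. By Eq.~\eqref{eq:tail} and $\|X\|_1\le d^{n/2}\|X\|_2$, the coefficients with $|\lambda|_\infty>R$ have total modulus at most
\[
2^{k+1}d^{n/2}3^{nd}\|X\|_2\sum_{|\lambda|_\infty>R}e^{-\pi|\lambda|^2/16}\le\tfrac\gamma3\|X\|_2 .
\]
For each $(b_0,x)$, apply Lemma~\ref{lem:read} to the rest of the series. The bound on the points follows by adding up the steps.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:design}}
\label{app:fixed}

\subsubsection{Counting paths}

The next lemma is the central step. It controls the moments for a typical fixed choice of scrambling steps.

\begin{lemma}\label{lem:paths}
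Let $u_1,\dots,u_k$ be independent and uniform in $[0,B)^{2n}$, where $B$ is an integer with $B^n\ge4^{4t^2}k$. Let $\psi_a,\psi_a'$, $a\le t$, have Zak transforms bounded by $M_0$. Put
\[
\Phi(u)=\E_{x,\kappa}\prod_{a=1}^tZG\psi_a(\kappa)\overline{ZG\psi_a'(\kappa)},\qquad
\Phi_0=\sum_{\sigma\in S_t}\prod_{a=1}^t\braket{\psi'_{\sigma(a)}|\psi_a}.
\]
Then $\E_u|\Phi-\Phi_0|^2\le C^{t^2}M_0^{4t}\big(kB^{-n}+(3/4)^k\big)$.
\end{lemma}

\begin{proof}
\emph{Expansion.} Split $u_l=\lambda_l+\xi_l$ into its integer and fractional parts, which are independent and uniform. Iterating Eq.~\eqref{eq:zak} gives
\begin{equation}\label{eq:paths}
ZG\psi(\kappa)=\Theta\,2^{-k/2}\sum_{\omega\in\{\pm1\}^k}\Theta_\omega\,
e\Big(\sum_l\omega_l\Big[\lambda_l,\ \kappa-\sum_{j>l}\omega_j\xi_j\Big]\Big)\,Z\psi\Big(\kappa-\sum_j\omega_j\xi_j\Big).
\end{equation}
The phase $\Theta$ depends only on $u$. The phase $\Theta_\omega$ depends only on $(\omega,x,\kappa,\xi)$.

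Both $\E\Phi$ and $\E|\Phi|^2$ are expectations of a product of $r$ such amplitudes and $r$ conjugated ones. For $\E\Phi$, we have $r=t$ and one group of factors. For $\E|\Phi|^2$, we have $r=2t$ and two groups, which share $u$ but have independent copies of $(x,\kappa)$. Number the factors so that the first $r$ are unconjugated. For a group $I$, write $1_I\in\mathbb R^{2r}$ for its indicator and $\kappa^I$ for its copy of $\kappa$.

Expanding the product gives a sum over $2r\times k$ arrays of signs, each with weight $2^{-rk}$. Row $i$ is the path of factor $i$. Denote the columns by $\mathsf w_1,\dots,\mathsf w_k$, and define the form
\[
(v,v')=\sum_{i\le r}v_iv_i'-\sum_{i>r}v_iv_i' .
\]
The term of a given array depends on $\lambda_l$ only through $e([\lambda_l,\eta_l])$, where
\[
\eta_l=\sum_I(\mathsf w_l,1_I)\kappa^I-\sum_{j>l}(\mathsf w_l,\mathsf w_j)\xi_j .
\]
Its expectation therefore has modulus at most $M_0^{2r}\,\E\prod_l|\mathsf D(\eta_l)|$, with $\mathsf D(\eta)=\E_\lambda e([\lambda,\eta])$. We have $|\mathsf D|\le1$ and $\|\mathsf D\|_{L^1}\le\|\mathsf D\|_{L^2}=B^{-n}$. We will use the fact that linearly independent integer combinations of independent uniform torus variables are independent and uniform.

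Call a subspace \emph{null} if the form vanishes on it. Every sign vector is orthogonal to itself, so pairwise orthogonal columns span a null subspace. A null subspace projects injectively to the first $r$ coordinates. It thus has dimension at most $r$ and contains at most $2^r$ sign vectors. At most $\Gamma=4^{r^2}$ null subspaces are spanned by sign vectors.

\emph{Arrays with nonorthogonal columns.} Read the columns from $l=k$ down to $l=1$ and collect them into blocks. Start a new block at $l$ whenever $\mathsf w_l$ is not orthogonal to all columns of the current block, and call such an $l$ a break. Each block spans a null subspace. So at most $\binom kp\Gamma^{p+1}2^{rk}$ arrays have $p$ breaks.

For a break $l$, the least $j>l$ with $(\mathsf w_l,\mathsf w_j)\ne0$ lies in the block just completed. These indices differ for different breaks. The corresponding $\eta_l$ thus have linearly independent coefficient vectors, and $\E\prod_l|\mathsf D(\eta_l)|\le B^{-np}$. All arrays with $p\ge1$ together contribute at most
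\[
M_0^{2r}\,\Gamma\big[(1+\Gamma B^{-n})^k-1\big]\le2M_0^{2r}k\Gamma^2B^{-n}.
\]

\emph{Arrays with orthogonal columns.} There are at most $\Gamma2^{rk}$ of these. If some $(\mathsf w_l,1_I)\ne0$, then $\eta_l$ is uniform. Such arrays contribute at most $M_0^{2r}\Gamma B^{-n}$.

In the remaining arrays, the columns span a null subspace $S$ that is orthogonal to every $1_I$. If $\dim S<r$, then $S$ contains at most $2^{r-1}$ sign vectors. If $\dim S=r$, then $S=\{(v,Uv)\}$ for an orthogonal matrix $U$. Suppose a row $\mathsf a$ of $U$ has two nonzero entries $\mathsf a_i,\mathsf a_j$. On sign vectors, $(\mathsf a\cdot v)^2-1$ is a multilinear quadratic with a nonzero coefficient of $v_iv_j$. For each setting of the other signs, it is nonzero for at least one of the four values of $(v_i,v_j)$. Then $S$ contains at most $\frac34\,2^r$ sign vectors. These two cases contribute at most $M_0^{2r}\Gamma(3/4)^k$.

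Otherwise $U$ is a signed permutation matrix. Orthogonality to every $1_I$ forces all its signs to be positive and forces it to preserve the groups. Each conjugated path then equals an unconjugated path in the same group, so all phases in Eq.~\eqref{eq:paths} cancel. Since $\dim S=r$, the first $r$ rows are linearly independent. The $r$ arguments $\kappa^I-\sum_j\omega_j\xi_j$ are therefore independent and uniform on $\mathbb T$. The expectation is exactly the product of the inner products of the paired vectors. For each such permutation, all but at most $\Gamma2^{(r-1)k}$ of the $2^{rk}$ arrays with columns in its graph span that graph.

\emph{Conclusion.} The sum over group-preserving permutations is $\Phi_0$ for one group and $|\Phi_0|^2$ for two. Hence $|\E\Phi-\Phi_0|$ and $\big|\E|\Phi|^2-|\Phi_0|^2\big|$ are bounded by
\[
M_0^{2r}\big(3k\Gamma^2B^{-n}+(1+r!)\Gamma(3/4)^k\big),
\]
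with $r=t$ and $r=2t$ respectively. Expand $\E|\Phi-\Phi_0|^2$ and use $|\Phi_0|\le t!\,M_0^{2t}$.
\end{proof}

\begin{proposition}\label{prop:gauss}
Let $t\ge1$, $0<\theta<1$, and $\Lambda_0=t^2+tn\log d+\log(1/\theta)$. There are $z_0,u_1,\dots,u_k$, with $k=O(\Lambda_0)$ and $|z_0|+\sum_j|u_j|\le n^2e^{C\Lambda_0/n}$, such that
\[
\Big|\E\prod_{a\le t'}f_{X_a}-\E\prod_{a\le t'}\bra gX_a\ket g\Big|\le\theta
\]
for all $t'\le t$ and all Fock matrix units $X_a=\ket{i_a}\!\bra{j_a}$ on $\K$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:paths} to $\psi_a=V\ket{i_a}$ and $\psi_a'=V\ket{j_a}$, for each value of $b_0$. By Eqs.~\eqref{eq:zak} and~\eqref{eq:sup}, we may take $M_0^2=2(Cd)^n$. Choose $z_0$ so that the error in Eq.~\eqref{eq:mirror} is at most $\theta/(2^{t+1}t!)$. Then $\Phi_0$ is within $\theta/2$ of $\sum_\sigma\prod_a\delta_{i_a,j_{\sigma(a)}}$, which is the Gaussian moment by Wick's formula.

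There are at most $2td^{2nt}$ choices of $b_0$, $t'$ and the matrix units. Take $k=\lceil C\Lambda_0\rceil$ and $B=\lceil e^{C\Lambda_0/n}\rceil$. By Markov's inequality and a union bound, $|\Phi-\Phi_0|\le\theta/2$ holds for all choices at once, with probability at least $0.99$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Apply Proposition~\ref{prop:gauss} with $t=4$ and $\theta=d^{-4n}/100$. Let $X$ be Hermitian with $\|X\|_2=1$, and put $\tau=\tr X$. Since $\sum_{i,j}|X_{ij}|\le d^n$, the second and fourth moments of $f_X$ are within $0.01$ of those of $\bra gX\ket g$.

The $p$th cumulant of $\bra gX\ket g$ is $(p-1)!\tr X^p$. Its second moment is therefore $1+\tau^2$, and its fourth moment is
\[
\tau^4+6\tau^2+8\tau\tr X^3+3+6\tr X^4\le\tau^4+22\tau^2+10 .
\]
Thus $\E f_X^2\ge0.99(1+\tau^2)$ and $\E f_X^4\le11(1+\tau^2)^2$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
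\E|f_X|\ge\frac{(\E f_X^2)^{3/2}}{(\E f_X^4)^{1/2}}\ge0.29 .
\end{equation}
Lemma~\ref{lem:transfer} with $\gamma=0.01$ yields $\E|\tilde f_X|\ge1/4$. By Lemma~\ref{lem:record}, this is Eq.~\eqref{eq:main}.

Here $\Lambda_0=O(n\log d)$, so $k=O(n\log d)$ and $R\le(nd)^C$. Hence $\ell=O(n\log(nd))$, and all points have norm at most $(nd)^C$. \qed

\subsubsection{Proof of Theorem~\ref{thm:design}}

Apply Proposition~\ref{prop:gauss} with order $4t$ and $\theta=\eta d^{-nt}/2$, so that $\Lambda_0=O(\Lambda)$. For a matrix unit $X$, we have $\overline{f_X}=f_{X^\dagger}$ and hence $\E|f_X|^{4t}\le(4t)!+1$. Both $f_X$ and $\tilde f_X$ therefore have $L^{4t}$ norm at most $4t$. Lemma~\ref{lem:transfer} and interpolation between $L^1$ and $L^4$ give
\[
\|f_X-\tilde f_X\|_{L^2}\le(5t\gamma)^{1/3}(8t)^{2/3}\le8t\gamma^{1/3}.
\]
In a product of at most $t$ factors $f_{X_a}$, replace them by $\tilde f_{X_a}$ one at a time. By H\"older's inequality, the expectation changes by at most $8t^2(4t)^{t-1}\gamma^{1/3}$. This is at most $\theta$ for some $\gamma$ with $\log(1/\gamma)=O(\Lambda)$.

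By Lemma~\ref{lem:record}, every entry of the matrix in the theorem now has modulus at most $2\theta$. Its operator norm is at most $2\theta d^{nt}=\eta$. Lemmas~\ref{lem:read} and~\ref{lem:transfer} give the stated bounds on the length and the points. \qed

\subsection{Proof of Theorem~\ref{thm:window}}
\label{app:window}

\subsubsection{Reduction to finite dimension}

Choose $z_0$ by Eq.~\eqref{eq:mirror} with $\theta=1/4$. By Eq.~\eqref{eq:tail}, there is an odd integer $L$ with $11\le L\le C\sqrt{nd}$ such that
\[
\sum_{0\ne\lambda\in\mathbb Z^{2n}}\|\Pi V^\dagger T(L\lambda)V\Pi\|_\infty\le\tfrac14 .
\]
Put $Q=L^{2n}$. For $\zeta\in[0,1)^{2n}$, define $S_\zeta\psi\in\mathbb C^Q$ to have coordinates $Q^{-1/2}Z\psi(\zeta+j/L)$, where $j\in\{0,\dots,L-1\}^{2n}$. Averaging Eq.~\eqref{eq:fourier} over $j$ keeps only the terms in $L\mathbb Z^{2n}$. Hence $J=S_\zeta V\Pi$ satisfies $J^\dagger J\ge\Pi/2$, and
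\begin{equation}\label{eq:J}
\|JXJ^\dagger\|_2\ge\tfrac12\|X\|_2 .
\end{equation}

For $a\in\mathbb Z^{2n}$, the action of $T(a/L)$ in Eq.~\eqref{eq:zak} preserves the coset $\zeta+L^{-1}\mathbb Z^{2n}$. Restricting to this coset gives $S_\zeta T(a/L)=U_aS_\zeta$. The $U_a$ are permutation matrices with phases, and they obey the same multiplication rule as the $T(a/L)$. The matrix $U_a$ has zero diagonal unless $a=L\lambda$, in which case it is diagonal with entries $\chi(\lambda)e([\lambda,\zeta+j/L])$. So $U_a$ is scalar for $a\in L^2\mathbb Z^{2n}$ and traceless otherwise.

Let $\mathcal A=\{0,\dots,L^2-1\}^{2n}$. Since $L$ is odd, the $Q^2$ matrices $U_{2a}$, $a\in\mathcal A$, form an orthogonal basis of unitaries. For a uniform element $U$ of this basis and any matrix $Y$,
\begin{equation}\label{eq:twirl}
\E\,UYU^\dagger=\frac{\tr Y}Q\,I,\qquad\sum_U|\tr YU|^2=Q\|Y\|_2^2 .
\end{equation}

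\subsubsection{A fourth-moment recursion}

\begin{lemma}\label{lem:rec}
Start from $v=\sqrt Q\ket j$ with $j$ uniform. Apply $k=\lceil18\log Q\rceil$ independent updates
\[
v\mapsto v'=U_{-a}\big(1+e(\phi)U_{2a}\big)v/\sqrt2,
\]
with $a\in\mathcal A$ and $\phi\in[0,1)$ uniform. Then the final vector satisfies $\E|\bra vY\ket v|\ge c\|Y\|_2$ for every Hermitian $Y$.
\end{lemma}

\begin{proof}
At each step, the law of $\ket v\!\bra v$ is invariant under conjugation by every $U_a$. This holds initially, and commuting $U_a$ through an update only shifts $\phi$. Since $U_{-a}$ commutes with $U_{2a}$, we may omit it and write $v'=(1+e(\phi)U)v/\sqrt2$.

Put $\nu=|v|^2/Q$, so that $\nu'=\nu+\operatorname{Re}\,e(\phi)\bra vU\ket v/Q$. Then $\E\nu=1$, and Eq.~\eqref{eq:twirl} gives $\E\nu'^4\le(1+4/Q)\E\nu^4$. As $k\le Q$, we have $\|\nu\|_{L^4}\le3$ throughout.

Write $q(Y)=\bra vY\ket v$. Let $A$ be the supremum of $\|q(X)\|_{L^4}$ over traceless Hermitian $X$ with $\|X\|_2=1$. Every Hermitian $Y$ then obeys
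\begin{equation}\label{eq:A}
\|q(Y)\|_{L^4}\le A\|Y\|_2+3|\tr Y| .
\end{equation}
Fix a traceless Hermitian $X$ with $\|X\|_2=1$. After one update, $q'(X)=q(X_+)+q(X_-)$, where
\[
X_+=\tfrac12(X+U^\dagger XU),\qquad X_-=\tfrac12\big(e(\phi)XU+e(-\phi)U^\dagger X\big).
\]
Odd powers of $q(X_-)$ average to zero over $\phi$. We bound the other three terms of $\E q'(X)^4$.

First, passing from $X$ to $X_+$ multiplies each basis coefficient by $(1+z)/2$, where $z$ is uniform on a nontrivial group of roots of unity of odd order. Since $\E|(1+z)/2|^4=3/8$, convexity gives $\E\|X_+\|_2^4\le3/8$. Hence $\E q(X_+)^4\le\frac38A^4$.

Second, $\|X_-\|_2^2=\frac12\big(1+\operatorname{Re}\,e(2\phi)\tr(XUXU)\big)$, so $\E\|X_-\|_2^4\le3/8$. Equation~\eqref{eq:twirl} gives $\E|\tr X_-|^4\le1$. By Eq.~\eqref{eq:A} and Minkowski's inequality, $\E q(X_-)^4\le((3/8)^{1/4}A+3)^4$.

Third, $q(X_+)^2\le\frac12\big(q(X)^2+q(U^\dagger XU)^2\big)$ and $\E_\phi q(X_-)^2=\frac12|\bra vXU\ket v|^2$. The pair $(v,Uv)$ is exchangeable up to phases. So Eqs.~\eqref{eq:twirl} and~\eqref{eq:A}, with H\"older's inequality, give
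\[
6\,\E q(X_+)^2q(X_-)^2\le3\,\E\big[q(X)^2q(X^2)\nu\big]\le9A^2(A+3).
\]

Altogether, $A'^4\le\frac34A^4+C(A^3+1)\le\frac45A^4+C$. Initially $A\le Q$, so $A\le C$ after $k$ steps. On the other hand, invariance and Eq.~\eqref{eq:twirl} give
\[
\E q'(X)^2\ge\E q(X_-)^2=\tfrac12\E[q(X^2)\nu]=\tfrac12\E\nu^2\ge\tfrac12 .
\]
As in Eq.~\eqref{eq:holder}, the final vector satisfies $\E|q(X)|\ge c$. If $Y$ has traceless part $Y^\circ$, then $\E|q(Y)|$ is at least both $|\tr Y|$ and $c\|Y^\circ\|_2-|\tr Y|$. This proves the lemma.
\end{proof}

\subsubsection{Completion of the proof}

Take $k$ as in Lemma~\ref{lem:rec}, and let $\mathbf e$ be the first coordinate vector. Choose independent steps $u_l=a_l/L+h_lL\mathbf e$, with $a_l$ uniform in $\mathcal A$ and $h_l$ uniform in $\{0,\dots,128k^2-1\}$.

Generate the uniform point $\kappa$ as $\zeta+j/L$, with $\zeta$ and $j$ uniform. Then $f_X=\bra vJXJ^\dagger\ket v$, where $v$ results from applying the restrictions of $G_k^\dagger,\dots,G_1^\dagger$ to $\sqrt Q\ket j$. Up to global phases, these are the updates of Lemma~\ref{lem:rec}, except that their phases are
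\[
\phi_l=h_l\vartheta+(1-x_l)/4,\qquad\vartheta=2L[\mathbf e,\zeta].
\]

Given $\zeta$, these phases are independent and identically distributed. Put $\Delta^2=\sum_{p\ne0}p^{-2}|\E[e(p\phi_l)\mid\zeta]|^2$. Since $\vartheta$ is uniform modulo one, $\E_\zeta\Delta^2\le4/(128k^2)$. Thus $\Delta\le1/(4k)$ with probability at least $1/2$.

Fix such a $\zeta$. As a function of any one phase, $f_X=f_0+f_1\cos2\pi(\phi-\phi_0)$, with $|f_1|\le2\int_0^1|f_X|\,\mathrm d\phi$. The function $|f_X|$ has Lipschitz constant at most $2\pi|f_1|$, so its Fourier coefficients $\beta_p$ satisfy $\sum_pp^2|\beta_p|^2\le f_1^2$. By the Cauchy--Schwarz inequality,
\[
\E_{\phi_l}|f_X|\ge(1-2\Delta)\int_0^1|f_X|\,\mathrm d\phi .
\]
Replacing all $k$ phases by uniform ones therefore costs at most a factor $(1-2\Delta)^{-k}\le2$. Lemma~\ref{lem:rec} and Eq.~\eqref{eq:J} now give $\E|f_X|\ge c\|X\|_2$, where the average includes the steps.

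Apply Lemma~\ref{lem:transfer} with a small absolute constant $\gamma$, and then Lemma~\ref{lem:record}. This proves the inequality. Here $k=O(n\log(nd))$ and we may take $R_0=O(k^3\sqrt{nd})$. Hence $\ell=O(n\log(nd))$, and all points have norm $O(n^6\sqrt d\log^4(nd))$. \qed

\subsection{Proof of Corollaries~\ref{cor:shadow} and~\ref{cor:learn}}
\label{app:learn}

By Eq.~\eqref{eq:main}, the map $(\tr XE_b)_b\mapsto\tr OX$ is a well-defined functional of norm at most $4\|O\|_2$ on a subspace of $\ell_1$. A Hahn--Banach extension is the required $g_O$. Hoeffding's inequality and a union bound complete Corollary~\ref{cor:shadow}. For Theorem~\ref{thm:window}, regard the chosen sequence as part of the record.

For Corollary~\ref{cor:learn}, it is enough to find $e^{O(\mathsf h)}$ Hermitian observables with $\|O\|_2=1$ such that
\[
\|\rho-\sigma\|_2\le2\max_O|\tr O(\rho-\sigma)|+\epsilon/2\qquad(\rho,\sigma\in\mathcal F).
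\]
Indeed, estimate each observable to within $\epsilon/8$, and return any member of $\mathcal F$ that agrees with the estimates to that accuracy. Perturbing the measured state by $\epsilon/64$ in trace norm changes the mean of $g_O$ by at most $\epsilon/16$, so the same procedure tolerates it.

In case (a), use the normalized differences of net points. In cases (b) and (c), use a $1/2$-net of the normalized differences $\rho-\sigma$. Matrices of unit Hilbert--Schmidt norm and rank at most $2r$ in dimension $d'$ have such a net of size $e^{O(rd')}$~\cite{CP}. This gives (b). For sparse pure states, apply it with $r=1$ on each support of at most $2s$ Fock states. For sparse density matrices, use a volume bound on each support of at most $2s^2$ entries.

Case (d) follows from (a) by Maurey's sampling method~\cite{Pisier}. The identity $\rho=2\int W_\rho(\alpha)\,\Pi P(\alpha)\Pi\,\mathrm d^2\alpha$ expresses $\rho$ as the mean of a random matrix $\beta\,\Pi P(\alpha)\Pi$ with $|\beta|\le2\mathcal W$. By the matrix Hoeffding inequality~\cite{Tropp}, some average of $O(\mathcal W^2\epsilon^{-2}\log d)$ such matrices is within $c\epsilon$ of $\rho$ in operator norm. By Eq.~\eqref{eq:tail}, these matrices have norm below $c\epsilon$ outside a disc of radius $O(\sqrt{d+\log(\mathcal W/\epsilon)})$. Inside it, their Lipschitz constant is polynomial in $d\mathcal W/\epsilon$. They therefore have a $c\epsilon$-net of size $(d\mathcal W/\epsilon)^{O(1)}$. So $e^{O(\mathsf h)}$ operator-norm balls of radius $2c\epsilon$ cover $\mathcal F$. For pure states, $\|\rho-\sigma\|_2=\sqrt2\|\rho-\sigma\|_\infty$. Choosing one state from each ball that meets $\mathcal F$ gives the required net. \qed

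\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

For (i), the $2^m$ operators $\Pi E_b\Pi$ must span the Hermitian operators on $\K$, a space of dimension $d^{2n}$.

For (ii), let $X$ be the difference of the two density matrices. Stirling's bound gives
\[
|\bra{d-1}D(\alpha)\ket0|^2=e^{-|\alpha|^2}\frac{|\alpha|^{2(d-1)}}{(d-1)!}\le(2\pi(d-1))^{-1/2}\le d^{-1/2}.
\]
Hence $|\tr XD(\alpha)|$ and $|\tr XD(\alpha)P|$ are at most $2d^{-n/4}$ for all $\alpha\in\mathbb C^n$.

A deterministic adaptive strategy on one copy has at most $2^m$ effects. Each is a product of projectors $(1\pm P(\alpha))/2$, and so is an average of operators $D(\alpha)$ and $D(\alpha)P$ with phases. The two outcome distributions therefore have total variation distance at most $2^md^{-n/4}$. By convexity, the same holds for randomized strategies.

Now switch the $N$ copies from one state to the other, one at a time. At each switch, the other copies serve only as a source of randomness. The total variation distance between the full transcripts is thus at most $N2^md^{-n/4}$. Success probability $2/3$ requires it to be at least $1/3$. \qed

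\end{document}
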